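# Spectrally Monotone Negative-Curvature Corrections for Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which positive definite quasi-Newton updates can use a secant pair of either sign without losing what they have learned about an indefinite Hessian. An update is called monotone if it moves every eigenvalue of the preconditioned Hessian toward its sign, for every Hessian consistent with the pair. For a pair of nonzero curvature, the monotone updates are shown to form exactly one explicit curve. Outside one degenerate case, the target curvature $|s^Ty|$ selects a single point of this curve, namely sign reflection followed by Hoshino's update. BFGS misses this point for every admissible corrected vector, unless $Bs$ is parallel to $y$. Started from a majorizing preconditioner, the monotone updates accept all unit steps on a nondegenerate quadratic. They escape its saddle from every point off the stable subspace, in a number of steps logarithmic in the condition number, and eventually at the rate of the saddle-free Newton method. With random directions, they learn an absolute value of the Hessian at a condition-number-free linear rate. A local escape theorem for hyperbolically smoothed minimax problems follows.

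**Keywords:** quasi-Newton method; negative curvature; indefinite Hessian; saddle point; hyperbolic smoothing.

## 1 Introduction

The finite minimax problem $\min_{x\in\mathbb R^n}f(x)$, with $f=\max_{i\le m}f_i$, can be approached by minimizing the hyperbolic smoothing

$$
\Phi_\tau(x,t)=t+\frac12\sum_{i=1}^m\Bigl(f_i(x)-t+\sqrt{(f_i(x)-t)^2+\tau^2}\Bigr).
$$

If the components are nonconvex, a step $s$ and its gradient difference $y$ may satisfy $s^Ty<0$. No positive definite matrix then maps $s$ to $y$.

Positive definite methods respond in two ways. Methods of the first kind suppress the negative curvature by skipping, damping or shifting the pair [2, 3]. Methods of the second kind keep its magnitude. Their model is the saddle-free Newton method [4, 5, 6], which preconditions with the absolute value of the Hessian. Soft quasi-Newton updating [7] and Li's Hessian fitting [8] are secant methods of this kind.

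Zhao [1] takes the second approach for $\Phi_\tau$. Starting from a preconditioner that majorizes the Hessian, that paper applies the BFGS formula to one of the corrected vectors

$$
\widetilde y^{\rm N}=-y,\qquad
\widetilde y^{\rm E}=y-\frac{2s^Ty}{s^Ts}s,\qquad
\widetilde y^{\rm H}=y-\frac{2s^Ty}{s^TBs}Bs. \tag{1}
$$

All three give $s^TB^+s=|s^Ty|$, and all are meant to retain the observed curvature. This raises a question: *which correction actually retains it, so that the new matrix always preconditions the Hessian at least as well as the old one?*

For a positive definite Hessian $A$, the standard form of this requirement is due to Fletcher [9]. Under every update in the convex Broyden class, each eigenvalue of $B^{-1}A$ moves toward $1$. For indefinite $A$ the signs of the eigenvalues cannot change, and the ideal spectrum is $\{-1,1\}$; see [10]. We therefore require each eigenvalue to move toward its sign. We assume no secant equation, rank restriction or invariance. Our results are these.

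1. **Classification.** If $s^Ty\ne0$, the updates with this property are exactly
$$
B+\frac{2\bigl[(\rho+2s^TBs)\,yy^T-(s^Ty)(Bsy^T+ys^TB)-\rho\,Bss^TB\bigr]}{\rho^2+2\rho\,s^TBs+(s^Ty)^2},\qquad 0\le\rho\le\infty. \tag{2}
$$
The target curvature of [1] singles out Hoshino's update [11] with $y$ replaced by $\operatorname{sgn}(s^Ty)\,y$. Apart from degenerate pairs, all three rules in (1) fail.

2. **Escape from saddles.** Consider an indefinite quadratic in dimension $d$ with condition number $\kappa$. Starting from $B_0=\|A\|I$, unit steps achieve a decrease $\Delta$ in $O(d\log\kappa+\log(\Delta/W_0))$ iterations. Here $W_0$ measures the unstable part of the initial gradient. No eigenvector computation or perturbation is used.

3. **Learning.** With Gaussian directions, the expected distance of the spectrum from $\{-1,1\}$ contracts by the factor $1-1/(2d)$ per pair.

4. **Smoothed minimax problems.** The escape bound holds locally for $\Phi_\tau$. With the preconditioner of [1], its condition measure stays bounded as $\tau\downarrow0$ at nondegenerate points.

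The closest rate results concern positive definite targets. Rodomanov and Nesterov [12] use a log-determinant potential to show that BFGS becomes superlinear after $O(d\log\kappa)$ steps. Random BFGS contracts the trace potential of [13] by $1-1/d$ [14]. We borrow both potentials. For indefinite Hessians, Liu and Luo [15] apply this theory to $A^2$, which requires products with $A^2$ rather than secant pairs. The linear rate in [8] depends on the conditioning. Fast escape in [5] uses the spectral decomposition of the Hessian. We know of no earlier bound of type 2 for a positive definite secant method.

Section 2 fixes notation. Section 3 constructs the family (2), and Section 4 proves the classification. Section 5 gives the rates on quadratics. Section 6 returns to $\Phi_\tau$, and Section 7 concludes.

## 2 Preliminaries

Let $A$ and $B$ be real symmetric matrices of order $d$, with $B\succ0$ and $H=B^{-1}$. The *eigenpairs of $(A,B)$* satisfy $Av_i=\lambda_iBv_i$ and $v_i^TBv_j=\delta_{ij}$, with $\lambda_1\le\dots\le\lambda_d$. We say that $B$ *majorizes* $A$ if $-B\preceq A\preceq B$, that is, if all $|\lambda_i|\le1$. For a pair $(s,y)$ with $s\ne0$, put

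$$
b=s^TBs,\qquad c=s^Ty,\qquad h=y^THy .
$$

If $y=As$ and $B$ majorizes $A$, then $|c|\le b$ and $h\le b$.

**Definition 2.1.** A matrix $B^+\succ0$ is a *monotone update* of $B$ for $(s,y)$ if the following holds for every symmetric $A$ with $As=y$: each $\lambda_i(A,B^+)$ lies in the closed interval with endpoints $\lambda_i(A,B)$ and $\operatorname{sgn}\lambda_i(A,B)$.

Monotone updates preserve majorization. For nonsingular $A$, we measure the unstable part of a gradient $g$ by

$$
W(B,g)=\sum_{\lambda_i<0}(v_i^Tg)^2=\frac1{2\pi\mathrm i}\oint g^T(\lambda B-A)^{-1}g\,d\lambda . \tag{3}
$$

The contour encloses exactly the negative eigenvalues. Thus $W$ is smooth, and $0\le W\le g^THg$.

## 3 A One-Parameter Family of Updates

This section shows that every member of (2) is monotone. For $0<\rho<\infty$, set

$$
\gamma=\frac c\rho,\qquad \omega=\frac{\rho(1+\gamma^2)}2,\qquad \nu=\frac{\rho(1-\gamma^2)}2,\qquad \theta=\frac{\nu}{b+\omega},\qquad p=Bs+\gamma y .
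$$

Then $\omega+\nu=\rho$, $\omega-\nu=\gamma c$ and $\omega^2-\nu^2=c^2$. The matrix (2) equals

$$
B[\rho]=B+\frac2\rho\,yy^T-\frac{pp^T}{b+\omega}. \tag{4}
$$

The endpoints are $B[\infty]=B$ and, if $c\neq0$, $B[0]=R^TBR$ with $R=I-2sy^T/c$.

Both (4) and Definition 2.1 are invariant under three operations:

- the change of variables $(A,B,s,y)\mapsto(T^TAT,\,T^TBT,\,T^{-1}s,\,T^Ty)$;
- the sign change $(A,y)\mapsto(-A,-y)$;
- the scaling $(s,y,\rho)\mapsto(as,ay,a^2\rho)$.

### 3.1 The update as a compression

The main device is to add two coordinates, of curvatures $+1$ and $-1$, so that the extended step has zero curvature.

**Lemma 3.1.** For $0<\rho<\infty$, the matrix $B[\rho]$ is positive definite, and

$$
B[\rho]^{-1}=H+\frac2\rho\,ss^T-\frac{(Hy+\gamma s)(Hy+\gamma s)^T}{h+\omega}. \tag{5}
$$

Suppose also that $B=I$ and $As=y$. Put

$$
\hat A=\operatorname{diag}(A,1,-1),\qquad
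\hat s=\Bigl(s,\frac{\rho-c}{2\sqrt\rho},\frac{\rho+c}{2\sqrt\rho}\Bigr),\qquad \hat y=\hat A\hat s .
$$

Then $\hat s\perp\hat y$, $\|\hat s\|^2=b+\omega$ and $\|\hat y\|^2=h+\omega$. Let $\Pi$ be the orthogonal projector onto $\mathcal V=\{\hat s,\hat y\}^\perp$. The eigenvalues of $(A,B[\rho])$ are those of $M=\Pi\hat A|_{\mathcal V}$. If $A$ is nonsingular, then $M^{-1}=\Pi\hat A^{-1}|_{\mathcal V}$.

*Proof.* By invariance take $B=I$, and choose any symmetric $A$ with $As=y$. The three inner products follow by expansion, so $\dim\mathcal V=d$. Define

$$
Ev=\Bigl(v,-\frac{y^Tv}{\sqrt\rho},\frac{y^Tv}{\sqrt\rho}\Bigr),\qquad
E'v=\Bigl(v,-\frac{s^Tv}{\sqrt\rho},-\frac{s^Tv}{\sqrt\rho}\Bigr).
$$

Direct computation gives

$$
E^T\hat y=E'^T\hat s=0,\quad E^T\hat s=s+\gamma y,\quad E'^T\hat y=y+\gamma s,\quad E'^TE=I,\quad E^T\hat AE=A .
$$

Put $U=\Pi E$ and $U'=\Pi E'$. Then $U^TU$ is (4), $U'^TU'$ is the right side of (5), and $U'^TU=I$. Hence $U$ and $U'$ are bijections onto $\mathcal V$, and $U'=U^{-T}$ in an orthonormal basis of $\mathcal V$. This proves positive definiteness and (5).

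The vector $Uv-Ev$ is a multiple of $\hat s$, while $E^T\hat A\hat s=0$ and $\hat s^T\hat A\hat s=0$. Therefore $U^T\hat AU=A$. Thus $(A,B[\rho])$ is congruent to $(M,I)$.

Finally, let $v\in\mathcal V$. Then $\hat Av\perp\hat s$, so $\hat Av=Mv+a\hat y$ for some scalar $a$. Applying $\Pi\hat A^{-1}$ gives $v=\Pi\hat A^{-1}Mv$. ∎

**Theorem 3.2.** For every pair with $s\ne0$ and every $\rho\in(0,\infty]$, the update $B[\rho]$ is monotone. If $c\neq0$, so is $B[0]$.

*Proof.* Since $R^TAR=A$, neither endpoint changes the spectrum. Let $0<\rho<\infty$ and $B=I$, and first assume that $A$ is nonsingular. By Sylvester's law, $A$ and $M$ have the same inertia. List their positive eigenvalues in the same order as $\mu_j$ and $\mu_j^+$.

For $a\ge1$, the compression $M$ has at most as many eigenvalues above $a$ as $\hat A$ has. The latter number equals the corresponding number for $A$. Hence $\mu_j^+\le\max\{\mu_j,1\}$. The same argument for $M^{-1}$ and $\hat A^{-1}$ gives $\mu_j^+\ge\min\{\mu_j,1\}$. The sign change handles the negative eigenvalues.

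For singular $A$, apply the result to $A+\epsilon I$ and $y+\epsilon s$, and let $\epsilon\to0$. ∎

### 3.2 Curvature, determinant and Riccati identities

**Lemma 3.3.** For $0<\rho<\infty$,

$$
B[\rho]s=\gamma y+\theta p,\qquad
s^TB[\rho]s=\frac{\omega b+c^2}{b+\omega},\qquad
y^TB[\rho]^{-1}y=\frac{\omega h+c^2}{h+\omega}, \tag{6}
$$

$$
\frac{\det B[\rho]}{\det B}=\frac{h+\omega}{b+\omega}, \tag{7}
$$

$$
\rho\nu\,\frac{d}{d\rho}B[\rho]=B[\rho]ss^TB[\rho]-yy^T . \tag{8}
$$

*Proof.* We have $p^Ts=b+\omega-\nu$, which gives the first identity in (6). Its inner product with $s$ is $\omega-\nu^2/(b+\omega)$, which gives the second. The third follows from (5) in the same way.

For (7), take $B=I$. Then $\|p\|^2=b+\gamma^2(2\rho+h)$ and $y^Tp=\gamma(\rho+h)$. The rank-two determinant formula gives

$$
(b+\omega)\det B[\rho]=\Bigl(1+\frac{2h}\rho\Bigr)\bigl(\omega-\gamma^2(2\rho+h)\bigr)+\frac{2\gamma^2(\rho+h)^2}\rho=\omega+h .
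$$

For (8), use $\gamma'=-\gamma/\rho$ and $\omega'=\nu/\rho$. The left side becomes

$$
(\gamma^2-1)yy^T+\gamma\theta(yp^T+py^T)+\theta^2pp^T,
$$

which equals the right side by (6). ∎

It follows from (6) that

$$
s^TB[\rho]s=\sqrt{(1-\theta^2)\,c^2+\theta^2b^2}. \tag{9}
$$

So the new curvature is itself a hyperbolic smoothing of $|s^Ty|$.

**Remark 3.4.** By (8), as $\rho$ decreases from $\infty$ to $|c|$, the inverse matrix follows $\dot H=ss^T-Hyy^TH$ after a change of time. This vector field appears in earlier work. Li's update [8] agrees with it to first order, and the soft quasi-Newton equation [7, (13)] is an implicit Euler step for it. As its step length grows, that implicit step tends to BFGS with sign reflection [7, Section 3.2.3]. Corollary 4.2 shows that the exact flow has a different limit.

## 4 Classification of Monotone Corrections

We now show that there are no other monotone updates.

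**Theorem 4.1.** Let $s^Ty\ne0$. A matrix $B^+\succ0$ is a monotone update of $B$ for $(s,y)$ if and only if $B^+=B[\rho]$ for some $\rho\in[0,\infty]$.

*Proof.* Sufficiency is Theorem 3.2. For necessity, the three invariances allow us to take $s=y=e_1$. The consistent Hessians are then $A=\operatorname{diag}(1,X)$, with $X$ an arbitrary symmetric matrix. Write

$$
B=\begin{pmatrix}b&w^T\\ w&C\end{pmatrix},\qquad F(\ell)=C+\frac{ww^T}{\ell-b}.
$$

Let $N(\ell)=\#\{i:\ell\lambda_i>1\}$, the number of negative eigenvalues of $B-\ell A$. A superscript $+$ marks the corresponding objects for $B^+$. Monotonicity gives

$$
N^+(\ell)\le N(\ell)\quad(|\ell|<1),\qquad N^+(\ell)\ge N(\ell)\quad(|\ell|>1). \tag{10}
$$

For $\ell\ne b$, the Schur complement formula gives

$$
N(\ell)=\mathbf 1_{\ell>b}+\#\{\text{negative eigenvalues of }F(\ell)-\ell X\}. \tag{11}
$$

For each $\ell>0$ other than $b$ and $b^+$, take $-\ell X$ to be a large multiple of the identity. Then (10) compares only the indicators in (11). It follows that $b^+$ lies between $b$ and $1$.

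Let $\mathcal J$ be the closed interval with endpoints $b$ and $b^+$. For $\ell\notin\mathcal J\cup\{0\}$, the two indicators agree. Choose $\ell X=F(\ell)$ if $|\ell|<1$, and $\ell X=F^+(\ell)$ if $|\ell|>1$. For such $\ell$ we obtain

$$
F^+(\ell)\succeq F(\ell)\quad(|\ell|<1),\qquad F^+(\ell)\preceq F(\ell)\quad(|\ell|>1). \tag{12}
$$

By continuity, $F^+(-1)=F(-1)$. This determines $C^+$ from $b^+$ and $w^+$. It also gives

$$
F^+(\ell)-F(\ell)=(1+\ell)\left[\frac{w^+w^{+T}}{(1+b^+)(\ell-b^+)}-\frac{ww^T}{(1+b)(\ell-b)}\right]. \tag{13}
$$

Letting $\ell\to\infty$ yields

$$
\frac{w^+w^{+T}}{1+b^+}\preceq\frac{ww^T}{1+b}. \tag{14}
$$

In particular, $w^+=\chi w$ for some real $\chi$.

Suppose that $w=0$. A monotone update is then determined by $b^+$. As $\rho$ runs over $[1,\infty]$, the monotone updates $B[\rho]$ realize every value of $b^+$ between $1$ and $b$. Hence $B^+$ is one of them.

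Suppose that $w\ne0$. We claim that

$$
|\chi|\le1,\qquad (b^+)^2-1=\chi^2(b^2-1). \tag{15}
$$

There are three cases.

- If $b=1$, then $b^+=1$, and (14) gives $|\chi|\le1$.
- If $b\ne1$ and $b^+\ne1$, then $1\notin\mathcal J$, so (12) forces $F^+(1)=F(1)$. By (13), this is the equation in (15). Since $b^+$ lies between $b$ and $1$, we also get $|\chi|\le1$.
- If $b\ne1$ and $b^+=1$, let $\ell\to1$ from outside $\mathcal J$. The pole in (13) has the sign forbidden by (12), unless $\chi=0$.

Thus a monotone update is determined by $\chi\in[-1,1]$. By (6), the update $B[\rho]$ has

$$
\chi=\theta=\frac{\rho^2-1}{\rho^2+2b\rho+1}.
$$

This takes every value in $[-1,1]$ as $\rho$ runs over $[0,\infty]$. Hence $B^+=B[\rho]$ for some $\rho$. ∎

**Corollary 4.2.** Let $c\neq0$ and $b\ne|c|$, and put $\bar y=\operatorname{sgn}(c)\,y$. The only monotone update with $s^TB^+s=|c|$ is

$$
B[|c|]=B+\frac{2\bar y\bar y^T}{s^T\bar y}-\frac{(Bs+\bar y)(Bs+\bar y)^T}{s^T(Bs+\bar y)},
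$$

which is Hoshino's update for $(s,\bar y)$. If $Bs$ and $y$ are linearly independent, no BFGS update with a corrected vector satisfying $s^T\widetilde y=|c|$ is monotone.

*Proof.* By (9), the target curvature forces $\theta=0$, that is, $\rho=|c|$. A BFGS update with $s^T\widetilde y=|c|$ has the target curvature and multiplies the determinant by $|c|/b$. Linear independence gives $c^2<bh$. Hence this factor is smaller than the value $(h+|c|)/(b+|c|)$ required by (7). ∎

The corollary also applies when $c>0$. Once indefinite Hessians are allowed, Fletcher's convex class therefore shrinks to one member.

**Remark 4.3 (Size of the loss).** Take $B=I$, $s=e_1$ and

$$
A=\begin{pmatrix}-\epsilon&\sqrt{1-\epsilon^2}\\ \sqrt{1-\epsilon^2}&\epsilon\end{pmatrix},\qquad 0<\epsilon<1 .
$$

The spectrum is already $\{-1,1\}$, and every monotone update keeps it. The N rule changes it to $\{-1,1/\epsilon\}$. The E and H rules give eigenvalues with sum $4\epsilon-1-3/\epsilon$ and product $-1/\epsilon$. These are asymptotic to $-3/\epsilon$ and $1/3$. Thus the loss in one step is limited only by the screening thresholds of [1].

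## 5 Convergence Properties on Indefinite Quadratics

Throughout this section, $A$ is nonsingular, $B_0$ majorizes $A$, and

$$
y_k=As_k,\qquad B_{k+1}=B_k[\rho_k],\qquad |c_k|\le\rho_k\le b_k,\qquad \rho_k>0. \tag{16}
$$

By Theorem 3.2, every $B_k$ majorizes $A$. Hence $\rho_k$ can always be chosen, and $\omega_k\le\rho_k\le b_k$. The reflected Hoshino update is allowed whenever $c_k\ne0$. Define

$$
\Gamma=\frac{\det B_0}{|\det A|}\ge1 .
$$

For $B_0=\|A\|I$ we have $\log\Gamma\le d\log\kappa$, where $\kappa=\|A\|\,\|A^{-1}\|$.

### 5.1 Escape from the saddle

Changing the metric also changes the stable subspace. An update could therefore cancel the unstable part of the gradient. The next lemma shows that this never happens.

**Lemma 5.1.** Let $B$ majorize $A$, with eigenpairs $(\lambda_i,v_i)$. For $g\neq0$, put $\xi_i=v_i^Tg$, $s=-Hg$, $y=As$ and $g^+=g+y$. If $0<\rho<\infty$ and $\rho\ge|c|$, then

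$$
W(B[\rho],g^+)\ge\sum_{\lambda_i<0}(1-\lambda_i)^2\xi_i^2, \tag{17}
$$

$$
W(B[\rho],g^+)\ge\frac{(h-c)(b+\rho)^2}{\rho\,(h+\omega)}. \tag{18}
$$

*Proof.* By continuity, it suffices to treat $\rho>|c|$. Then $\theta>0$ and $|\gamma|<1$. Keep $s$, $y$ and $g^+=y-Bs$ fixed, and let $\rho$ vary.

Let $(\mu_i,u_i)$ be the eigenpairs of $(A,B[\rho])$, so that $|\mu_i|\le1$. Put $\zeta_i=u_i^TB[\rho]s$. Then $u_i^Ty=\mu_i\zeta_i$. By (6), we have $\theta g^+=\sigma y-B[\rho]s$ with $\sigma=\theta+\gamma(1+\theta)$. Thus

$$
u_i^Tg^+=-\theta^{-1}(1-\sigma\mu_i)\,\zeta_i . \tag{19}
$$

Moreover $|\sigma|\le1$, because

$$
1+\sigma=(1+\theta)(1+\gamma)>0,\qquad 1-\sigma=\frac{(b-c)(1-\gamma)}{b+\omega}\ge0 .
$$

Differentiating (3) gives

$$
\frac{d}{d\rho}W(B[\rho],g^+)=-\sum_{i,j}k_{ij}\,(u_i^Tg^+)(u_j^Tg^+)\,u_i^T\frac{dB[\rho]}{d\rho}u_j,
\qquad
k_{ij}=\frac1{2\pi\mathrm i}\oint\frac{\lambda\,d\lambda}{(\lambda-\mu_i)(\lambda-\mu_j)} .
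$$

The symmetric coefficient $k_{ij}$ equals $1$ if both eigenvalues are negative and $0$ if both are positive. It equals $\mu_i/(\mu_i-\mu_j)>0$ if $\mu_i<0<\mu_j$. By (8) and (19), the derivative is

$$
-\frac1{\rho\nu\theta^2}\sum_{i,j}k_{ij}\,(1-\mu_i\mu_j)(1-\sigma\mu_i)(1-\sigma\mu_j)\,\zeta_i^2\zeta_j^2\le0 .
$$

Comparison with $\rho=\infty$ gives $W(B[\rho],g^+)\ge W(B,g^+)$. Since $v_i^Tg^+=(1-\lambda_i)\xi_i$, this is (17).

For (18), we use the inequality

$$
\mathbf 1_{\mu<0}\,(1-\sigma\mu)^2\ge\tfrac12(1+\sigma)^2(\mu^2-\mu),\qquad |\mu|\le1 .
$$

For $\mu\ge0$, its right side is nonpositive. For $\mu<0$, it follows from $2(1-\sigma\mu)\ge(1+\sigma)(1-\mu)$ and $1-\mu\ge-2\mu$.

Now $\sum_i\mu_i\zeta_i^2=c$ and $\sum_i\mu_i^2\zeta_i^2=y^TB[\rho]^{-1}y$. Hence (19) and (6) give

$$
W(B[\rho],g^+)\ge\frac{(1+\sigma)^2}{2\theta^2}\cdot\frac{(\omega-c)(h-c)}{h+\omega}.
$$

Substituting

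$$
\frac{1+\sigma}\theta=\frac{2(b+\rho)}{\rho(1-\gamma)},\qquad \omega-c=\frac{\rho(1-\gamma)^2}2
$$

proves (18). ∎

**Theorem 5.2.** Let $Q(z)=\frac12z^TAz$, $g_k=Az_k$, $s_k=-H_kg_k$ and $z_{k+1}=z_k+s_k$, with the updates (16). Put $W_k=W(B_k,g_k)$ and assume $W_0>0$. Let $\mu$ be the smallest modulus of a negative eigenvalue of $(A,B_0)$. Then:

(i) $Q(z_k)-Q(z_{k+1})\ge\frac12g_k^TH_kg_k\ge\frac12W_k\ge\frac12(1+\mu)^{2k}W_0$.

(ii) For every $k\ge0$,

$$
Q(z_0)-Q(z_{k+1})\ge\frac{W_0}{2\Gamma}\,e^{k/22}.
$$

(iii) $\liminf_{k\to\infty}4^{-k}W_k>0$.

*Proof.* (i) The decrease equals $b_k-c_k/2\ge b_k/2$, and $b_k=g_k^TH_kg_k$. By Theorem 3.2, the moduli of the eigenvalues do not decrease. So (17) gives $W_{k+1}\ge(1+\mu)^2W_k$. In particular, no $g_k$ vanishes.

(ii) Fix a step and drop its index. Rescale so that $b=1$, and write $b^+,W^+$ for the next values. Put

$$
r=\frac{h+\omega}{1+\omega}\le1,\qquad G=\frac{W^+}W\ge1,\qquad Z=\frac Gr .
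$$

By (5), $h\le1$ and $-c\le\rho$,

$$
b^+\le1-2c+h+\frac{2(1-c)^2}\rho\le2(1-c)\Bigl(2+\frac1\rho\Bigr). \tag{20}
$$

We bound the last two factors in terms of $Z$.

First, $1-h=(1+\omega)(1-r)\le2(1/r-1)$. Also, (17) and $W\le1$ give

$$
h-c=\sum_i(\lambda_i^2-\lambda_i)\xi_i^2\le\sum_{\lambda_i<0}(\lambda_i^2-2\lambda_i)\xi_i^2\le W^+-W\le G-1 .
$$

Since $(1/r-1)+(G-1)\le Z-1$, we obtain $1-c\le2(Z-1)$.

Second, $2+1/\rho\le5Z$. Indeed, if $h\le3\rho$, then $r\le(h+\rho)/(1+\rho)\le4\rho/(1+\rho)$, so $2+1/\rho\le1+4/r$. If $h>3\rho$, then $(h-c)/(h+\omega)\ge1/2$, and (18) gives $2G\ge2W^+\ge2+1/\rho$.

Undoing the rescaling, we have

$$
\frac{b_{k+1}}{b_k}\le20Z_k(Z_k-1)\le Z_k^2\log\bigl(Z_k^{20}\bigr)\le e^{-1}Z_k^{22}.
$$

By (7) and majorization, $\prod_{j<k}r_j^{-1}=\det B_0/\det B_k\le\Gamma$. Therefore

$$
W_k\le b_k\le b_0\,e^{-k}\,(\Gamma W_k/W_0)^{22}.
$$

By (i), both $b_0$ and $W_k$ are at most $2\Delta$, where $\Delta=Q(z_0)-Q(z_{k+1})$. Hence $e^kW_0^{22}\le(2\Gamma\Delta)^{22}$, which is (ii).

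(iii) Put $\epsilon_k=1-h_k/b_k$. Then $0\le\epsilon_k\le-2\log r_k$, so $\sum_k\epsilon_k\le2\log\Gamma$. Consider any step late enough that $\epsilon_k\le1/32$, and again rescale to $b=1$.

If $h-c\ge\epsilon_k$, then $h-c\ge(1-c)/2$. By (18) and (20),

$$
W^+\ge(h-c)(1+1/\rho)\ge b^+/8 .
$$

Otherwise $1-c\le1/16$ and $\rho\ge1/2$. Then (20) gives $b^+\le1/2$, so the ratio $W/b$ at least doubles.

It follows that $W_k\ge b_k/8$ for all large $k$. Since $(1-\lambda)^2\ge4\lambda^2$ on $[-1,0]$, (17) now gives

$$
W_{k+1}\ge4(W_k-\epsilon_kb_k)\ge4(1-8\epsilon_k)W_k .
$$

Summability of $\epsilon_k$ completes the proof. ∎

Part (i) is the guaranteed rate of gradient descent in the fixed metric $B_0$. For $B_0=\|A\|I$, that method can need order $\kappa\log(\Delta/W_0)$ steps to achieve a decrease $\Delta\geq W_0$. By (ii), the present method needs at most $2+22\log(2\Gamma\Delta/W_0)$ steps. The factor $4$ in (iii) is that of the exact saddle-free Newton step, which doubles each unstable coordinate.

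**Remark 5.3 (The term $\log\Gamma$ is necessary).** Take $B_0=I$, $g_0=e_1$ and

$$
A=\tfrac14\operatorname{tridiag}(-1,2,-1)-\sin^2\!\Bigl(\frac{3\pi}{4d+4}\Bigr)I .
$$

The first summand has eigenvalues $\sin^2(j\pi/(2d+2))$. Hence $A$ has one negative eigenvalue, $|\lambda_j|\asymp(j/d)^2$, and $\log\Gamma\asymp d$. Also $W_0=\frac2{d+1}\sin^2\frac\pi{d+1}\asymp d^{-3}$.

By (5) and induction, $z_k-z_0$ lies in the Krylov space $\operatorname{span}\{e_1,\dots,e_k\}$. For $k\le(d-1)/2$, the leading $k\times k$ block of $A$ has least eigenvalue $\Omega(d^{-2})$. The decrease is therefore $O(d^2)$. A decrease $\Delta=d^3$ thus takes $\Omega(\log\Gamma)$ steps, although $\log(\Delta/W_0)=O(\log d)$. The same lower bound holds for every Krylov method.

### 5.2 Learning an absolute value

For $B$ majorizing $A$, let $\Psi(B)=\sum_i(1/|\lambda_i|-1)$. Then $\Psi(B)=0$ exactly when $AB^{-1}A=B$. Such a $B$ is the absolute value of $A$ in suitable coordinates. More generally, $\Psi(B)\le\epsilon$ implies $(1+\epsilon)^{-2}B\preceq AB^{-1}A\preceq B$.

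**Theorem 5.4.** In (16), draw $s_k$ from $\mathcal N(0,H_k)$ conditionally on the past. Then

$$
\mathbb E\,\Psi(B_k)\le\Bigl(1-\frac1{2d}\Bigr)^k\Psi(B_0).
$$

*Proof.* Condition on the past and change variables so that $B_k=I$. Put $S=(A^2)^{-1/2}-I\succeq0$ and $\hat S=\operatorname{diag}(S,0,0)$. Let $u_i$ be an orthonormal eigenbasis of $M$. By Lemma 3.1,

$$
1/|\lambda_i^+|=|u_i^T\hat A^{-1}u_i|\le1+u_i^T\hat Su_i .
$$

Summing over $i$ gives

$$
\Psi(B_{k+1})\le\operatorname{tr}(\Pi\hat S)\le\operatorname{tr}S-\frac{s^TSs}{b+\omega}\le\operatorname{tr}S-\frac{s^TSs}{2\|s\|^2}.
$$

Here $\operatorname{tr}S=\Psi(B_k)$, and the last term has expectation $\operatorname{tr}S/(2d)$. ∎

From $B_0=\|A\|I$, about $2d\log(d\kappa/\epsilon)$ pairs therefore give $\mathbb E\Psi\le\epsilon$. Up to the factor $2$, this is the bound of [14], with the assumption $A\succ0$ removed.

## 6 Local Behavior for Hyperbolic Smoothing

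We now take $z=(x,t)$ and $d=n+1$. Assume that each $f_i$ is $C^2$, with an $L_i$-Lipschitz gradient on the region considered. Put

$$
q_i=(\nabla f_i,-1),\quad D_i=\operatorname{diag}(\nabla^2f_i,0),\quad
\varpi_i=\sqrt{(f_i-t)^2+\tau^2},\quad a_i=\frac12\Bigl(1+\frac{f_i-t}{\varpi_i}\Bigr).
$$

The Hessian and the preconditioner of [1], with $\delta>0$, are

$$
\nabla^2\Phi_\tau=\sum_ia_iD_i+\sum_i\frac{4a_i(1-a_i)}{2\varpi_i}q_iq_i^T,\qquad
P=\delta I+\Bigl(\sum_iL_i\Bigr)\operatorname{diag}(I_n,0)+\sum_i\frac{q_iq_i^T}{2\varpi_i}. \tag{21}
$$

Since $0<a_i<1$, we have $-P\preceq\nabla^2\Phi_\tau\preceq P$. The upper bound is contained in [1, Lemma 4.1]. Thus $P$ is an admissible initial matrix for Section 5. The following full-memory method needs no pair screening.

> **Algorithm 1: Preconditioned monotone quasi-Newton method**
>
> **Require:** $z_0$, $\tau>0$, $\eta\in(0,1]$, and an Armijo parameter $\alpha\in(0,1/2)$.
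>
> 1. Set $z\leftarrow z_0$ and $H\leftarrow P(z_0,\tau)^{-1}$.
> 2. Set $g\leftarrow\nabla\Phi_\tau(z)$. Stop if $g=0$.
> 3. Backtrack from $\beta=1$ until $s=-\beta Hg$ satisfies $\Phi_\tau(z+s)\le\Phi_\tau(z)+\alpha g^Ts$.
> 4. Set $y\leftarrow\nabla\Phi_\tau(z+s)-g$, $b\leftarrow-\beta g^Ts$ and $\rho\leftarrow\max\{|s^Ty|,\eta b\}$.
> 5. Update $H$ by (5), set $z\leftarrow z+s$, and return to step 2.

**Theorem 6.1.** Let $z^*$ be stationary for $\Phi_\tau$. Suppose that $A=\nabla^2\Phi_\tau(z^*)$ is nonsingular and has a negative eigenvalue. For $\vartheta\in(0,1]$, put

$$
P_*=P(z^*,\tau),\qquad \Gamma_\tau=\frac{\det P_*}{|\det A|},\qquad K=1+\Bigl\lceil22\log\frac{2\Gamma_\tau}\vartheta\Bigr\rceil .
$$

There is $\epsilon_0>0$ with the following property. If $z_0=z^*+\epsilon u$, where $0<\epsilon\le\epsilon_0$, $u^TP_*u=1$ and $W(P_*,Au)\ge\vartheta$, then the first $K$ steps of Algorithm 1 are unit steps and

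$$
\Phi_\tau(z_K)\le\Phi_\tau(z^*)-\epsilon^2/4 .
$$

In particular, the set of initial points from which the algorithm converges to $z^*$ has Lebesgue density zero at $z^*$.

*Proof.* The rescaled iterates $(z_k-z^*)/\epsilon$ are those of the same algorithm applied to

$$
Q_\epsilon(v)=\epsilon^{-2}\bigl(\Phi_\tau(z^*+\epsilon v)-\Phi_\tau(z^*)\bigr),
$$

with initial matrix $P(z_0,\tau)$. As $\epsilon\to0$, this matrix tends to $P_*$, and $Q_\epsilon\to Q$ in $C^1$ on compact sets.

The limiting run $u_0=u,u_1,\dots$ satisfies (16). By Theorem 5.2(i), it has $b_k\ge\vartheta$, and its unit steps pass the Armijo test with margin at least $(1/2-\alpha)\vartheta$. The admissible vectors $u$ form a compact set, and the update is continuous wherever $B\succ0$ and $s\ne0$. Induction on $k\le K$ shows that the rescaled runs accept unit steps for small $\epsilon$ and converge to the limiting runs, uniformly in $u$.

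Since $Q(u)\le1/2$, Theorem 5.2(ii) gives $Q(u_K)\le-1/2$. This proves the first claim.

The objective values decrease, so these runs cannot converge to $z^*$. As $\vartheta\downarrow0$, the admissible directions exhaust the complement of a proper linear subspace. This proves the density claim. ∎

The radius $\epsilon_0$ may shrink with $\tau$. For fixed $\vartheta$, however, the step count $K$ stays bounded under standard nondegeneracy conditions.

**Proposition 6.2.** Suppose that stationary points of $\Phi_\tau$ converge to $(\bar x,f(\bar x))$ as $\tau\downarrow0$. Let $\mathcal A$ be the active set at $\bar x$. Assume that the vectors $q_i(\bar x)$, $i\in\mathcal A$, are linearly independent, and that the multipliers $\bar a_i$ lie in $(0,1)$. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of these vectors. If $V^T\bigl(\sum_{\mathcal A}\bar a_iD_i(\bar x)\bigr)V$ is nonsingular, then $\Gamma_\tau$ has a finite limit.

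*Proof.* The inactive weights $a_i$ tend to zero. Stationarity reads $\sum_ia_iq_i=(0,-1)$, so linear independence gives $a_i\to\bar a_i$ on $\mathcal A$. Also $\varpi_i\to0$ exactly for $i\in\mathcal A$.

Let $J$ have rows $q_i^T$ for $i\in\mathcal A$, and let $\bar J$ be its limit. Each matrix in (21) has the form $X+J^T\Lambda J$, where $X\to\bar X$ and $\Lambda$ is diagonal with entries tending to infinity. For such a matrix,

$$
\frac{\det(X+J^T\Lambda J)}{\det\Lambda}=\det\begin{pmatrix}X&J^T\\-J&\Lambda^{-1}\end{pmatrix}\longrightarrow\det(\bar J\bar J^T)\,\det(V^T\bar XV).
$$

Let $\bar X_P$ be the limit $\bar X$ belonging to $P$. Then

$$
\Gamma_\tau\longrightarrow\frac{\det(V^T\bar X_PV)}{\bigl|\det\bigl(V^T\sum_{\mathcal A}\bar a_iD_i(\bar x)V\bigr)\bigr|}\prod_{i\in\mathcal A}\frac1{4\bar a_i(1-\bar a_i)} .
$$

∎

## 7 Conclusions and Future Work

Requiring an update never to worsen the preconditioned spectrum determines it up to one scalar. For the target curvature of [1], the requirement selects the simplest of the three corrections, sign reflection, but it also forces Hoshino's formula in place of BFGS. On quadratics, the resulting updates preserve majorization, never reduce the unstable part of the gradient, and leave a saddle after $O(\log(\Gamma\Delta/W_0))$ unit steps.

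The guarantees have three limits. They control the spectrum of $B_k^{-1}A$, not the Euclidean condition number of $B_k$. For nonquadratic objectives they are local, and no global convergence theorem for Algorithm 1 is claimed. Finally, a limited-memory version built on a majorizing initial matrix still preserves majorization, but the escape proof uses full memory. Extending that proof to limited memory, and comparing the updates numerically with (1), are left for future work.
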